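# Optimal Source Localization on Regular Trees with a Passive Protector of Arbitrary Speed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi, Moon, Shin and Yi stated a lower bound on the probability of finding an information source when a passive protector spreads anti-information. Their bound assumes equal diffusion rates and one of three distributions for the source–protector distance. We treat every known anti-information rate $\mu>0$ and every distance distribution on $\{1,\dots,L\}$, on $d$-regular trees with $d\ge3$, in the limit of large snapshots. We express the optimal detection probability as a finite-dimensional integral and prove that it is strictly increasing in $\mu$ whenever the distance is not deterministic. For equal rates we give two-sided bounds, and closed forms for a class of log-concave distributions. These sharpen the earlier bound for Geometric distances when $d=3$, and show that it can fail for Zipf distances. We then prove that assuming a distribution $Q$ instead of the true $P$ costs at most $C\sum_\ell (P_\ell-Q_\ell)^2/\max(P_\ell,Q_\ell)$, where $C\le 8$ for all $d$, $L$ and $\mu\ge1$. Learning from $m$ independent past records therefore costs at most $C(L-1)/m$. This order is optimal for equal rates, fixed $d$ and $m\ge L\ge2$.

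**Index Terms:** Information source localization, protector diffusion, maximum a posteriori estimator, mismatched prior.

## I. INTRODUCTION

A rumor or a virus is usually noticed only after it has reached many nodes, so its origin must be inferred from a late snapshot. Shah and Zaman [1], [2] showed that on regular trees the Maximum Likelihood Estimator (MLE) finds the origin with a limiting probability $\pi_d$. It equals $1/4$ for degree $d=3$ and tends to $1-\ln2$ as $d\to\infty$.

Choi, Moon, Shin and Yi [3] added a *protector*, a node that starts to spread anti-information once the information reaches it. They took the two rates to be equal and the source–protector distance to be truncated Zipf, Geometric or Poisson. Their main result [3, Theorem 2] concerns the Maximum A Posteriori Estimator (MAPE), run with a parameter $\hat\theta$ in place of the true $\theta^*$. It states that the gain over $\pi_d$ is at least
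$$\big(p(\theta^*)-\tfrac12\big)^{\frac{2d-3}{3(d-2)}}-6\,\big|1-p(\hat\theta)/p(\theta^*)\big|\,|\theta^*-\hat\theta|, \tag{1}$$
where, for example, $p(\theta)=2^\theta/(2^\theta+1)$ for Zipf and $p(\theta)=1/(2-\theta)$ for Geometric distances. Unequal rates were left as future work.

We replace both terms of (1) and remove the restrictions on the rate and on the type of distribution. All results concern large snapshots on regular trees with $d\ge3$, a distance at most $L<\infty$, and one passive protector of known rate $\mu$.

1) We compute the likelihood for every $\mu>0$ and obtain the limiting detection probability of MAPE. A faster protector never lowers the optimal detection probability, and it strictly raises it whenever the distance is not deterministic (Theorem 1).

2) For $\mu=1$ we give exact closed forms for a class of log-concave distributions, and two-sided bounds for all distributions (Theorem 2). The upper bound shows that (1) is false as stated for some Zipf distributions.

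3) We bound the loss from an arbitrary wrong distribution by a quadratic divergence. For $\mu\ge1$ the constant is absolute (Theorem 3).

4) We show that learning the distribution from $m$ independent records costs $O(L/m)$ for fixed $\mu$. For $\mu=1$, fixed $d$ and $m\ge L\ge2$, no estimator has a better worst-case order (Theorem 4).

**Related work.** Rumor centrality, the count of infection orders and the branching-process limits used below come from [1], [2]. Apart from [3], the closest work is that of Dong, Zhang and Tan [4]. They found exact detection probabilities for a uniform prior on a connected suspect set, without a protector. Our proof of Theorem 2(i) adapts their decomposition of the error into disjoint events. Likelihoods on trees at a given observation time are studied in [5], and optimal confidence sets without a prior in [6].

Theorem 1(ii) uses Blackwell's comparison of experiments [7] and the self-decomposability of the logarithm of a Gamma variable [8]. Goel and DeGroot [9] proved a related comparison for Gamma scale families. It is known that a margin condition gives fast rates for plug-in classifiers [10] and for detectors with estimated priors [11]. Those works assume the condition. Our main technical step is to prove one for this diffusion model, uniformly over all priors (Lemma 3).

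## II. SYSTEM MODEL

### A. Information Spreading Model

The network is the infinite $d$-regular tree, $d\ge3$, rooted at the protector $p^*$. We write $|w|$ for the distance from $w$ to $p^*$ and $w^-$ for the parent of $w$. The nodes *below* $w$ are $w$ and its descendants.

The information starts at $v^*\ne p^*$ and crosses each edge after an independent exponential delay of rate $1$. When it reaches $p^*$, the anti-information starts from $p^*$, with independent exponential delays of rate $\mu>0$. An infected or protected node keeps its state. Thus the infected nodes all lie below one neighbor $o$ of $p^*$. The model of [3] is the case $\mu=1$.

The snapshot $\mathcal S$ consists of the $N$ infected and $M$ protected nodes at the moment when $N+M=n$. Let $N_w$ be the number of infected nodes below $w$. The observer knows $p^*$ and $\mu$, but not the elapsed time. We write $\Pr_v$ and $\mathbb E_v$ when the source is $v$, and put
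$$\kappa=d-2,\qquad a=1/\kappa,\qquad \beta=(\mu-1)(1+a),\qquad \nu=\min(\mu,1).$$

### B. Source Estimators: MLE and MAPE

**Distance distribution.** The distance $|v^*|$ has distribution $P=(P_1,\dots,P_L)$, and given its distance the source is uniform. A node $v$ of $V_L=\{v:1\le|v|\le L\}$ thus has prior
$$P(v)=\frac{P_{|v|}}{d(d-1)^{|v|-1}}.$$
MAPE with an assumed distribution $Q$ on $\{1,\dots,L\}$ maximizes $Q(v)\Pr_v(\mathcal S)$ over $V_L$. The score in [3, Proposition 2] omits the division by the size of the sphere. It is covered by taking the assumed distribution proportional to $(d-1)^\ell Q_\ell$.

**Detection probability.** Let $\pi_d(\mu;P,Q)$ be the limit, as $n\to\infty$, of the probability that this MAPE returns $v^*$. Put $\pi_d^*(\mu,P)=\pi_d(\mu;P,P)$. For every $n$, MAPE with $Q=P$ is optimal among all estimators.

Let $H(t)$ be the probability that a $\mathrm{Beta}(a,1+a)$ variable exceeds $t$. The baseline is the following.

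**Lemma 1** ([2])**:** Without a protector, the limiting detection probability of MLE is $\pi_d=1-dH(1/2)$.

## III. MAIN RESULT: DETECTION PROBABILITY

### A. Arbitrary Diffusion Rate

Let $V^o$ be the set of nodes of $V_L$ below $o$, and call those with $|w|=L$ *leaves*. Take $Z>0$ and weights $x_w\ge0$ on $V^o$ that do not increase along descending paths. Put $W=x_o$ and $y_w=W-x_w$, and define
$$f_o(s)=\int_s^\infty r^\beta e^{-(Zr)^\mu}dr,\qquad f_w(s)=\int_0^\infty e^{-y_wr}f_{w^-}(s+r)\,dr, \tag{2}$$
$$\Lambda_v=\Big(\prod_{w\in(o,v]}x_w\Big)\int_0^\infty s^{2a}e^{-Ws}f_v(s)\,ds. \tag{3}$$
Here $(o,v]$ is the path from $o$ to $v$ without $o$. Since $\beta>-1-a$, the score $\Lambda_v$ is finite, and it is continuous in $(x,Z)$ by dominated convergence. Multiplying $(x,Z)$ by a constant multiplies all scores by a common factor. We call this *homogeneity*.

For a source $v\in V^o$, let $T_w$ be the sum of the rate-one delays from $v$ to $w$. Let $G$ and the $G_w$ be $\mathrm{Gamma}(1+a)$ variables, independent of each other and of these delays. The *limit variables* are
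$$x_w=e^{-\kappa T_w}G_w\ \ (w\text{ a leaf}),\qquad Z=e^{-\kappa T_{p^*}}G^{1/\mu}. \tag{4}$$
Every other $x_w$ is the sum of the leaf weights below $w$.

**Theorem 1:** Let $d\ge3$, and let $P,Q$ be distributions on $\{1,\dots,L\}$.

(i) For every $\mu>0$ the limit $\pi_d(\mu;P,Q)$ exists. With the scores evaluated at (4),
$$\pi_d(\mu;P,Q)=\sum_{v\in V_L}P(v)\,{\Pr}_v\big(Q(v)\Lambda_v>Q(u)\Lambda_u\ \text{ for all }u\in V^o\setminus\{v\}\big). \tag{5}$$
The estimator that maximizes $Q(v)\Lambda_v$ at $x_w=N_w/N$ and $Z=M^{1/\mu}/N$ attains the same limit.

(ii) The optimal detection probability $\pi_d^*(\mu,P)$ is nondecreasing in $\mu$. It is strictly increasing on $(0,\infty)$ if $P$ is not a point mass.

The size of the protected set is a noisy measurement of the time at which the protector was reached. By (4), the noise in $\ln Z$ is $(\ln G)/\mu$, so a faster protector gives a more accurate measurement.

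### B. Explicit Values and Mismatched Distributions

For $p,p'\ge0$ define
$$e_t(p,p')=(d-1)pH(t)+p'H(1-t),\qquad e(p,p')=\min_{0\le t\le1}e_t(p,p').$$
Differentiation shows that, for $(p,p')\neq(0,0)$, the minimum is at $t=(d-1)p/((d-1)p+p')$. Let $t_\ell(Q)$ be this value for $(p,p')=(Q_\ell,Q_{\ell+1})$.

Call $Q$ *regular* if it is positive and $1/2\le t_1(Q)\le\dots\le t_{L-1}(Q)$. Equivalently, $Q$ is positive and log-concave with $Q_2\le(d-1)Q_1$. This includes the uniform distribution, the truncated Geometric distributions with $0<\theta<1$, and the truncated Poisson distributions with $0<\theta\le2(d-1)$.

**Theorem 2:** Let $d\ge3$ and let $P$ be any distribution on $\{1,\dots,L\}$.

(i) If $Q$ is regular, then
$$\pi_d(1;P,Q)=1-\sum_{\ell=1}^{L-1}e_{t_\ell(Q)}(P_\ell,P_{\ell+1}). \tag{6}$$

(ii) We have
$$1-e(1,1-P_1)\ \le\ \pi_d^*(1,P)\ \le\ 1-\sum_{\ell=1}^{L-1}e(P_\ell,P_{\ell+1}), \tag{7}$$
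with equality on the right if $P$ is regular.

(iii) For every $\mu>0$, $\ \pi_d^*(\mu,P)\ge1-\dfrac{1+(1-P_1)\ln d}{d-2}$.

To measure mismatch, put (with $0/0=0$)
$$\Delta(P,Q)=\sum_{\ell=1}^L\frac{(P_\ell-Q_\ell)^2}{\max(P_\ell,Q_\ell)},\qquad K=\frac{d}{(d-2)\min(\mu,1)}.$$

**Theorem 3:** For all $d\ge3$, $\mu>0$ and distributions $P,Q$ on $\{1,\dots,L\}$,
$$0\le\pi_d^*(\mu,P)-\pi_d(\mu;P,Q)\le2(K+1)\,\Delta(P,Q). \tag{8}$$
In particular, for every $\mu\ge1$,
$$\pi_d(\mu;P,Q)-\pi_d\ \ge\ dH(1/2)-e(1,1-P_1)-\frac{4(d-1)}{d-2}\,\Delta(P,Q). \tag{9}$$
If $P$ is regular, $e(1,1-P_1)$ may be replaced by $\sum_{\ell<L}e(P_\ell,P_{\ell+1})$, and then (9) is an equality at $\mu=1$, $Q=P$.

We compare these statements with (1).

(a) *Geometric distances.* For $d=3$ we have $H(t)=(1-t)^2$ and $e(p,p')=2pp'/(2p+p')$. The lower bound in (7) is then $(1+P_1)/(3-P_1)$. For a truncated Geometric distribution this is at least $(1+\theta)/(3-\theta)$, which is the exact limit of $\pi_3^*(1,P)$ as $L\to\infty$. With $\hat\theta=\theta^*=\theta$, (1) gives only $(2+\theta)/(8-4\theta)$, which is strictly smaller for every $\theta$. At $\theta=1/2$ the two values are $3/5$ and $5/12$.

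(b) *Zipf distances.* Take $d=3$, $\mu=1$ and $\hat\theta=\theta^*=1$. Then (1) asserts a detection probability of at least $5/12$. But (7) gives
$$\pi_3^*(1,P)\le1-\frac{\sum_{\ell<L}2/(3\ell+2)}{\sum_{\ell\le L}1/\ell}\longrightarrow\frac13\qquad(L\to\infty).$$
So for large $L$ no estimator attains (1), and its first term has to be replaced. For the estimator of [3] this does not depend on our uniform choice of direction, because that estimator is invariant under the automorphisms that fix $p^*$.

(c) *Large degree.* By Theorem 2(iii), the optimal gain over $\pi_d$ tends to $\ln2\approx0.693$ as $d\to\infty$, uniformly in $P$, $L$ and $\mu$. The gain in (1) never exceeds $2^{-2/3}\approx0.63$.

(d) *Parametric mismatch.* We have $\Delta(P,Q)\le\sum_\ell(P_\ell-Q_\ell)\ln(P_\ell/Q_\ell)$. In a one-parameter exponential family, the right side is at most the squared error in the natural parameter times the largest Fisher information between the two parameter values. All three families of [3] are of this type in the interior of their parameter ranges.

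### C. Learning the Distribution

Suppose the observer has $m$ past distances, drawn from $P$ independently of each other and of the present diffusion.

**Theorem 4:** Let $d\ge3$.

(i) For every $\mu>0$ and $P$, the empirical distribution $\hat P$ of the records satisfies
$$\pi_d^*(\mu,P)-\mathbb E\,\pi_d(\mu;P,\hat P)\le2(K+1)(L-1)/m.$$

(ii) Let $\mu=1$ and $m\ge L\ge2$. For every sequence of estimators based on the snapshot and the records, there is a $P$ for which the lower limit of the detection probability, as $n\to\infty$, is at most $\pi_d^*(1,P)-c_dL/m$. Here $c_d>0$ depends only on $d$.

## IV. PROOF OF THEOREMS

### A. Proof of Theorem 1

We use three lemmas, proved in Section V. Write $\omega=(o,x/W,Z/W)$ for the normalized limit variables, and set $\Lambda_v(\omega)=0$ for $v\notin V^o$.

**Lemma 2:** For a source in $V^o$, the variables (4) can be realized so that, almost surely as $n\to\infty$,
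$$\frac{N_w}N\to\frac{x_w}W,\qquad\frac{M^{1/\mu}}N\to\frac ZW,\qquad\frac{\Pr_u(\mathcal S)}{\Pr_w(\mathcal S)}\to\frac{\Lambda_u}{\Lambda_w}\qquad(u,w\in V^o).$$
Moreover, there is a measure $\lambda$ such that $\omega$ has law $\Lambda_v\,d\lambda$ under $\Pr_v$ for every $v\in V_L$.

**Lemma 3:** Let $v\in V^o$, let $c_u\ge0$ be arbitrary constants, and put $D_v=\max_{u\ne v}c_u\Lambda_u/\Lambda_v$. For $0<h\le h'$,
$${\Pr}_v(h\le D_v\le h')\le K\ln(h'/h).$$

**Lemma 4:** Suppose $P$ is not a point mass. For every $\mu>0$ there are a node $v$, a nonempty open set $O$ of positive leaf-weight vectors and a nonempty open interval $J\subset(0,\infty)$ with the following property. For each $x\in O$, the node $v$ uniquely maximizes $P(w)\Lambda_w$ when $Z\in J$, and does not maximize it when $Z$ is large enough.

*(i)* By Lemma 3 with $h=h'$, the maximizer of $Q(v)\Lambda_v$ is unique $\lambda$-almost everywhere. There are finitely many candidates. So, by Lemma 2 and the continuity of the scores, both estimators almost surely equal this maximizer for all large $n$. Bounded convergence gives (5). In particular,
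$$\pi_d^*(\mu,P)=\int\max_vP(v)\Lambda_v\,d\lambda. \tag{10}$$

*(ii)* Let $\mu<\mu'$ and $\alpha=\mu/\mu'$. There is a variable $\xi$, independent of $G$ and with a positive density on $(0,\infty)$, such that $G^\alpha\xi$ has the law of $G$. This is the self-decomposability in [8], and we recall a construction.

Let $S$ be a standard positive $\alpha$-stable variable. It has a positive density, and $\mathbb ES^{-\alpha s}=\Gamma(1+s)/\Gamma(1+\alpha s)$ for $s>-1$. Let $\xi_1$ have the law of $S^{-\alpha}$ biased by its $a$-th power, and let $\xi_2\sim\mathrm{Beta}(1+\alpha a,(1-\alpha)a)$ be independent of it. For $\xi=\xi_1\xi_2^\alpha$,
$$\mathbb E(G^\alpha\xi)^s\ \propto\ \Gamma(1+a+\alpha s)\cdot\frac{\Gamma(1+a+s)}{\Gamma(1+\alpha a+\alpha s)}\cdot\frac{\Gamma(1+\alpha a+\alpha s)}{\Gamma(1+a+\alpha s)}=\Gamma(1+a+s),$$
as required.

Let $(x,Z)$ be the limit variables at rate $\mu'$. By (4), for every source, $(x,Z\xi^{1/\mu})$ has the law of the limit variables at rate $\mu$. Let $\phi$ and $\phi'$ be the optimal rules at rates $\mu$ and $\mu'$. Then $\phi(x,Z\xi^{1/\mu})$ is a randomized rule at rate $\mu'$ with success probability $\pi_d^*(\mu,P)$. By (10), $\pi_d^*(\mu,P)\le\pi_d^*(\mu',P)$.

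Suppose equality holds. Since the maximizer in (10) is almost everywhere unique, $\phi(x,Z\xi^{1/\mu})=\phi'(x,Z)$ almost surely. The leaf weights, $Z$ and $Z\xi^{1/\mu}$ have a positive joint density. By Fubini's theorem, for almost every $x$ the function $\phi'(x,\cdot)$ is constant almost everywhere. If $P$ is not a point mass, this contradicts Lemma 4. ∎

### B. Proof of Theorem 2

Let $\mu=1$. Then (2) gives $f_o(s)=e^{-Zs}/Z$ and $f_w=f_{w^-}/(y_w+Z)$. Hence, with $X_w=x_w/(W+Z)$,
$$\Lambda_w/\Lambda_{w^-}=X_w/(1-X_w). \tag{11}$$
The infected and protected nodes together form an ordinary rate-one cluster. By the Gamma limits in Section V-A, the shares of the $d$ directions at the source $v$ are $\mathrm{Dirichlet}(a,\dots,a)$. These shares are $X_j$ for the children $j$ and $1-X_v$ for the parent. Each has tail function $H$.

*(i)* Write $t_\ell=t_\ell(Q)$. Call a node $w$ with $|w|=\ell+1\ge2$ *heavy* if $X_w>t_\ell$. By (11), this means that $Q(w)\Lambda_w>Q(w^-)\Lambda_{w^-}$. By regularity, each node has at most one heavy child, and the parent of a heavy node is heavy or is $o$. So $o$ and the heavy nodes form a descending path, and its last node is the maximizer.

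A source at distance $\ell$ is therefore missed exactly when one of its children is heavy, or when $\ell\ge2$ and it is not heavy itself. These events are disjoint, with total probability
$$(d-1)H(t_\ell)\mathbf 1_{\{\ell<L\}}+H(1-t_{\ell-1})\mathbf 1_{\{\ell>1\}}.$$
Averaging over $P$ gives (6).

*(ii)* The lower bound is trivial if $P_1=1$. Otherwise choose $Q$ with all $t_\ell$ equal to $t=(d-1)/(d-P_1)$. By (6), its error is
$$e_t(1-P_L,1-P_1)\le e_t(1,1-P_1)=e(1,1-P_1).$$

For the upper bound, any function $F\ge0$ on a finite tree satisfies
$$\max F\le\sum_wF(w)-\sum_{\text{edges }uw}\min(F(u),F(w)).$$
To see this, assign each edge to its endpoint farther from a fixed maximizer. Apply the inequality to $F(w)=P(w)\Lambda_w$ on $V^o$ and integrate against $\lambda$. The first sum integrates to $1$. By (11), the edge from $w^-$ to $w$, with $|w|=\ell+1$, contributes $P(w^-)H(t)+P(w)H(1-t)$, where $t=t_\ell(P)$. (It contributes $0$ if both priors vanish.) The $d(d-1)^\ell$ such edges contribute $e(P_\ell,P_{\ell+1})$ in total. Now (10) gives the bound, and (6) gives equality for regular $P$.

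*(iii)* Put $t=1-1/d$. Start at $o$ and move to a child $w\in V^o$ for as long as there is one with $N_w>tN$. In the limit this finds the source $v$ if $x_v>tW$ and $x_j<tW$ for all its children $j$. The law of $x$ does not depend on $\mu$, so we may compute at $\mu=1$.

The first condition always holds for $v=o$. Otherwise $x_v/W\ge X_v$, so it fails with probability at most
$$H(1/d)\le1-d^{-a}\le a\ln d.$$
Here we used that $\mathrm{Beta}(a,1+a)$ is stochastically smaller than $\mathrm{Beta}(a,1)$. Next, $x_j/W\le x_j/x_v\sim\mathrm{Beta}(a,1)$. So the second condition fails with probability at most $(d-1)(1-t^a)\le a$. ∎

### C. Proof of Theorem 3

For each $\omega$, let $u$ maximize $P(w)\Lambda_w$ and let $v$ maximize $Q(w)\Lambda_w$. Put
$$R=P(u)\Lambda_u-P(v)\Lambda_v\ge0,\qquad R'=Q(v)\Lambda_v-Q(u)\Lambda_u\ge0.$$
The loss in (8) is $\int R\,d\lambda$. Also
$$R+R'=(P(u)-Q(u))\Lambda_u+(Q(v)-P(v))\Lambda_v. \tag{12}$$
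Let $\delta_w=|P(w)-Q(w)|$. We split the set $\{R>0\}$ according to which term on the right of (12) is larger.

*Case 1: the first term is at least the second.* Then $P(u)>Q(u)$ and $R+R'\le2\delta_u\Lambda_u$. Define $D_u$ as in Lemma 3 with $c_w=Q(w)$. Then $R'=(D_u-Q(u))\Lambda_u$. So a fixed node $u$ contributes at most
$$\mathbb E_u\Big[\big(2\delta_u-(D_u-Q(u))\big)\mathbf 1_{\{0\le D_u-Q(u)\le2\delta_u\}}\Big]\le\min\Big(2\delta_u,\frac{2K\delta_u^2}{Q(u)}\Big).$$
The second bound holds because, by Lemma 3, $D_u$ has density at most $K/Q(u)$ on this interval. We read it as $+\infty$ if $Q(u)=0$.

*Case 2: the second term is larger.* Then $Q(v)>P(v)$ and $R\le2\delta_v\Lambda_v$. Define $D_v$ with $c_w=P(w)$. Then $R=(D_v-P(v))\Lambda_v$. So a fixed node $v$ contributes at most
$$\mathbb E_v\Big[(D_v-P(v))\mathbf 1_{\{0\le D_v-P(v)\le2\delta_v\}}\Big]\le\min\Big(2\delta_v,\frac{2K\delta_v^2}{P(v)}\Big).$$

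Each node $w$ is charged in at most one case, determined by the sign of $P(w)-Q(w)$. For $z\ge0$ and $\delta>0$ we have $\min(1,K\delta/z)\le(K+1)\delta/(z+\delta)$. Hence the charge to $w$ is at most
$$2(K+1)\,\delta_w^2/\max(P(w),Q(w)).$$
Summing over $V_L$ gives (8).

For $\mu\ge1$ we have $2(K+1)=4(d-1)/(d-2)$. The remaining claims follow from Lemma 1 and Theorems 1(ii) and 2(ii). ∎

### D. Proof of Theorem 4

*(i)* We have $\mathbb E\Delta(P,\hat P)\le\sum_{\ell:P_\ell>0}\mathrm{Var}(\hat P_\ell)/P_\ell\le(L-1)/m$. Apply (8).

*(ii)* We use Assouad's method [12]. We may assume that $L$ is even, by leaving the last level unused otherwise. Put $\varepsilon=\frac1{10}\sqrt{L/m}$. For $\sigma\in\{\pm1\}^{L/2}$ let
$$P^\sigma_{2i-1}=(1+\varepsilon\sigma_i)/L,\qquad P^\sigma_{2i}=(1-\varepsilon\sigma_i)/L.$$
If two sign vectors differ in one coordinate, the laws of the records have Kullback–Leibler divergence
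$$m\,\frac{2\varepsilon}L\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac1{20}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Let $U$ be the uniform distance distribution and $F_w=U(w)\Pr_w(\mathcal S)$. For $|v|=2i-1$, let $E_v$ be the set of snapshots for which some child $u$ of $v$ satisfies $F_v<F_u<(1+\varepsilon)F_v$, while $F_w<\frac34F_v$ for all $w\ne u,v$. These sets are disjoint, since $F_v$ is the second largest value on $E_v$.

Fix a snapshot in $E_v$. The best answer under $P^\sigma$ is $v$ if $\sigma_i=1$, and $u$ if $\sigma_i=-1$. Any other answer loses at least $\varepsilon F_v$. By the total variation bound, any estimator gives another answer with probability at least $1/4$, on average over $\sigma$. Its average loss against the optimal estimator is therefore at least
$$\frac\varepsilon4\sum_{|v|\text{ odd}}U(v)\,{\Pr}_v(E_v). \tag{13}$$

By Lemma 2 and (11), $F_w/F_{w^-}\to X_w/((d-1)(1-X_w))$. Fix a child $u$ of the source $v$ and consider the conditions
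$$1<\frac{X_u}{(d-1)(1-X_u)}<1+\varepsilon,\qquad\frac{1-X_v}{1-X_u}<\frac12,\qquad X_j<\frac12\ \text{ for all children $j$ of }u.$$
The first two give $X_u>1-1/d$ and $X_v>1-1/(2d)$. So the limiting ratio $F_w/F_{w^-}$ exceeds $2$ on $(o,v]$. Every node off the path from $o$ to $u$ has $X_w<1/2$, and hence a limiting ratio below $1/2$. The three conditions thus imply $E_v$ for all large $n$.

The first condition has probability at least a positive constant times $\varepsilon$, and it forces $X_u\le\bar X$ for a constant $\bar X<1$. Both constants depend only on $d$. Given this, the third condition holds if $X_j/X_u<1/(2\bar X)$ for all $j$, which has positive probability because $1/(2\bar X)>1/(d-1)$. By Beta–Gamma independence, $X_u$, the $\mathrm{Beta}(a,1)$ variable $(1-X_v)/(1-X_u)$ and the Dirichlet vector $(X_j/X_u)_j$ are independent.

Hence $\liminf_n\Pr_v(E_v)\ge c'_d\varepsilon$ for some $c_d'>0$, and the lower limit of (13) is at least $c'_d\varepsilon^2/8$. There are finitely many $\sigma$, so one $P^\sigma$ has the required property. ∎

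## V. PROOF OF LEMMAS

### A. Proof of Lemma 2

**One cluster.** Consider a rate-one cluster that starts from one node with $b$ available edges. At size $k$ it grows at rate $b+\kappa(k-1)$. Its size at age $t$ is therefore one plus a negative binomial variable with parameters $ab$ and $\eta=e^{-\kappa t}$. Its size times $e^{-\kappa t}$ converges almost surely to a $\mathrm{Gamma}(ab)$ variable. These are standard facts on linear birth processes.

Apply them with $b=d-1$ to the cluster below each leaf, and, after a time change, to the protected cluster. This gives $e^{-\kappa t}N_w\to x_w$ and $e^{-\kappa t}M^{1/\mu}\to Z$, with the law (4). The first two limits follow.

A given rooted subtree $A$ with $k$ nodes has $(k-1)!\,h(A)$ infection orders, where $h(A)$ is the product of the reciprocal subtree sizes over its non-root nodes [1]. Each order has probability $\prod_{i=0}^{k-2}(b+\kappa i)^{-1}$, independently of the jump times. So the cluster equals $A$ at age $t$ with probability
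$$h(A)\,\kappa^{-(k-1)}\eta^{ab}(1-\eta)^{k-1}. \tag{14}$$

**Exact likelihood.** Fix a snapshot with $M\ge2$ and an infected candidate $v$, with path $o=v_0,\dots,v_k=v$. Deleting the edges of this path splits the infected set into pieces $A_i\ni v_i$ of sizes $n_i$. The piece $A_i$ grows with $b=\kappa$ for $i<k$, and with $b=\kappa+1$ for $i=k$.

The process visits each state at most once. Hence $\Pr_v(\mathcal S)$ is the total jump rate out of $\mathcal S$, which does not depend on $v$, times $\int_0^\infty\Pr_v(\text{the state at time }t\text{ is }\mathcal S)\,dt$.

Let $t=\tau_k>\dots>\tau_0>\tau_*>0$ be the times elapsed since $v_k,\dots,v_0,p^*$ were reached, and put $\eta_i=e^{-\kappa\tau_i}$. The delays along the path have joint density $e^{-(\tau_k-\tau_*)}=(\eta_k/\eta_*)^a$. Given these delays, the pieces and the protected cluster are independent. Apply (14) to each, with $\eta=\eta_*^\mu$ for the protected cluster, and change variables from $\tau$ to $\eta$.

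The pieces give the factor $\kappa^{-(N-k-1)}$ and the change of variables gives $\kappa^{-(k+2)}$, so the power of $\kappa$ does not depend on $v$. Also
$$\prod_{i=0}^kh(A_i)=\prod_{i=0}^kN_{v_i}\Big/\prod_{w\text{ infected}}N_w.$$
With $s_i=N\eta_i$ and $r=N\eta_*$ we obtain
$${\Pr}_v(\mathcal S)=C(\mathcal S)\prod_{i=1}^k\frac{N_{v_i}}N\int_{0<s_k<\dots<s_0<r<N}s_k^{2a}\,r^\beta\Big(1-\frac{r^\mu}{N^\mu}\Big)^{M-1}\prod_{i=0}^k\Big(1-\frac{s_i}N\Big)^{n_i-1}ds\,dr, \tag{15}$$
where $C(\mathcal S)$ does not depend on $v$.

**The limit.** Normalize so that $W=1$. Almost surely, the integrand in (15) is eventually bounded by $s_k^{2a}r^\beta e^{-(Zr)^\mu/2}$, which is integrable over $0<s_k<\dots<s_0<r$. Summation by parts gives
$$\sum_{i=0}^k\frac{n_i}Ns_i\longrightarrow s_k+\sum_{i=1}^ky_{v_i}(s_{i-1}-s_i).$$
By dominated convergence, $\Pr_v(\mathcal S)/C(\mathcal S)\to\Lambda_v(\omega)\in(0,\infty)$ for every $v\in V^o$, whichever node of $V^o$ is the source. This proves the third limit.

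Finally, let $u,v\in V^o$, let $r_n=\Pr_u(\mathcal S)/\Pr_v(\mathcal S)$, and let $\omega_n=((N_w/N)_w,M^{1/\mu}/N)$. Take $\psi\ge0$ bounded and continuous, and $\chi$ continuous with compact support in $(0,\infty)$. Then
$$\mathbb E_u[\psi(\omega_n)\chi(r_n)]=\mathbb E_v[\psi(\omega_n)\chi(r_n)r_n].$$
Let $n\to\infty$ and then $\chi\uparrow1$. This shows that the law of $\omega$ under $\Pr_u$ has density $\Lambda_u/\Lambda_v$ with respect to its law under $\Pr_v$. On the branch of $o$, take $\lambda$ to be the law of $\omega$ under $\Pr_o$ divided by $\Lambda_o$. ∎

### B. Proof of Lemma 3

We show that delaying one edge at the source lowers the relative score of every candidate beyond that edge, at a guaranteed rate. We use two standard facts.

- Marginals, and hence convolutions, of log-concave functions are log-concave (Prékopa's theorem [13]).
- If the ratio of one probability density to another is nondecreasing, then the first distribution is stochastically larger.

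**Proposition 1:** (i) For every $w$, the function $t\mapsto f_w(e^t)$ is log-concave. Consequently $f_w(s/c')/f_w(s/c)$ is nondecreasing in $s$ whenever $c'>c>0$.

(ii) For $w\ne o$, the function $s^{\nu-1}f_w(s)/f_{w^-}(s)$ is nonincreasing.

*Proof.* (i) All $f_w$ are nonincreasing, and
$$f_o(e^t)=\int_t^\infty e^{(\beta+1)z-Z^\mu e^{\mu z}}dz,\qquad f_w(e^t)=\int_{\mathbb R}e^{z-y_we^z}f_{w^-}(e^t+e^z)\,dz.$$
Since $\ln(e^t+e^z)$ is convex, induction and Prékopa's theorem give the claim.

(ii) Put $q=1/\nu\ge1$ and $g_w(z)=z^{q-1}f_w(z^q)$. With $s=z^q$,
$$s^{\nu-1}\frac{f_w(s)}{f_{w^-}(s)}=q\int_0^\infty e^{-y_w((z+h)^q-z^q)}\,\frac{g_{w^-}(z+h)}{g_{w^-}(z)}\,dh.$$
The exponential factor is nonincreasing in $z$. So it suffices to prove that every $g_w$ is log-concave.

If $\mu\ge1$, then $q=1$ and $r^\beta e^{-(Zr)^\mu}$ is log-concave. The claim follows from (2) and Prékopa's theorem.

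Let $\mu<1$. Put $\gamma=a(q-1)$ and $c=Z^\mu$, and let $\zeta\sim\mathrm{Gamma}(\gamma)$. Using $(1+h/z)^{-\gamma}=\mathbb Ee^{-\zeta h/z}$, we get
$$f_o(z^q)=q\int_0^\infty(z+h)^{-\gamma}e^{-c(z+h)}dh=q\,z^{-\gamma}e^{-cz}\,\mathbb E\frac z{cz+\zeta}.$$
The last expectation is positive and concave in $z$. Since $a\le1$, the function $F(z)=\ln f_o(z^q)$ therefore satisfies
$$F'\le0,\qquad F''(z)\le\gamma/z^2\le(q-1)/z^2.$$

Let $y_1,\dots,y_k$ be the values of $y$ on $(o,w]$, and let $\mathbf z=(z_0,\dots,z_k)$. Unfolding (2) gives
$$g_w(z_0)=q^k\int_{(0,\infty)^k}\exp\Big((q-1)\sum_{i=0}^k\ln z_i+F(\|\mathbf z\|_q)-\sum_{i=1}^ky_iz_i^q\Big)dz_1\cdots dz_k.$$
The norm is convex and $F'\le0$. So the second derivative of $F(\|\mathbf z\|_q)$ in a direction $(h_0,\dots,h_k)$ is at most
$$(q-1)\Big(\sum_i\frac{z_i^q}{\|\mathbf z\|_q^q}\cdot\frac{h_i}{z_i}\Big)^2\le(q-1)\sum_i\frac{h_i^2}{z_i^2}.$$
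The logarithmic terms contribute exactly the negative of the right side, and the last sum in the exponent is convex. Hence the exponent is concave, and Prékopa's theorem applies. ∎

From now on the leaf weights are positive, and each $x_w$ is the sum of the leaf weights below $w$. For $w\ne o$ put $\rho_w=\Lambda_w/\Lambda_{w^-}$.

**Proposition 2:** Fix $j\in V^o\setminus\{o\}$ and multiply all leaf weights below $j$ by $c>0$. Then, as functions of $c$:

(i) $c^{-\nu}\rho_j$ is nondecreasing;

(ii) $\rho_w$ is nondecreasing if $w\ne o$ is an ancestor or a descendant of $j$;

(iii) $\rho_w$ is nonincreasing for every other $w\notin\{o,j\}$.

*Proof.* First let $w$ be $j$ or an ancestor of $j$. Then $y_w$, $f_w$ and $f_{w^-}$ do not depend on $c$, while $x_w$, $W$ and $x_w/W$ increase with $c$. Let $S$ have density proportional to $s^{2a}e^{-Ws}f_{w^-}(s)$, and let $S_\alpha$ be its $\alpha$-quantile. By (3),
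$$\rho_w=x_w^\nu\Big(\frac{x_w}W\Big)^{1-\nu}\int_0^1(WS_\alpha)^{1-\nu}\cdot S_\alpha^{\nu-1}\frac{f_w(S_\alpha)}{f_{w^-}(S_\alpha)}\,d\alpha. \tag{16}$$
As $W$ increases, $S$ decreases stochastically. The variable $WS$ has density proportional to $s^{2a}e^{-s}f_{w^-}(s/W)$, so it increases stochastically by Proposition 1(i). Thus $S_\alpha$ is nonincreasing and $WS_\alpha$ is nondecreasing. By Proposition 1(ii), the integral in (16) is nondecreasing. Since $x_j$ is proportional to $c$, this proves (i) and the ancestor case of (ii).

For any other $w$, let $b$ be the last common ancestor of $j$ and $w$, and let $b=w_0,\dots,w_k=w$ be the path from $b$ to $w$. Here $k\ge1$. Define the following functions on $(0,\infty)$, and extend them by zero:
$$\Phi(s)=e^{-y_bs}f_b(s),\qquad\psi_0(s)=s^{2a}e^{-x_bs},\qquad\psi_i(s)=\int_0^\infty e^{-(x_b-x_{w_i})r}\psi_{i-1}(s-r)\,dr.$$
Since $W=y_b+x_b$ and $y_{w_i}=y_b+(x_b-x_{w_i})$, equations (2) and (3) give
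$$\rho_w=x_w\frac{\int\psi_k\Phi}{\int\psi_{k-1}\Phi}.$$
The function $\psi_{k-1}$ is log-concave, so $\psi_k/\psi_{k-1}$ is nondecreasing. Thus $\rho_w/x_w$ is the mean of a nondecreasing function under the density proportional to $\psi_{k-1}\Phi$.

If $w$ is a descendant of $j$, then $b=j$. By homogeneity we may instead divide $Z$ and all the other leaf weights by $c$. This fixes $x_w$ and the $\psi_i$, and replaces $\Phi(s)$ by a multiple of $\Phi(s/c)$. Since $\Phi(e^t)$ is log-concave, the distribution above increases stochastically with $c$. This completes (ii).

In the remaining case, increasing $x_j$ by $\delta$ fixes $x_w$ and $\Phi$, and multiplies every $\psi_i(s)$ by $e^{-\delta s}$. The ratio $\psi_k/\psi_{k-1}$ is unchanged and the distribution decreases stochastically. This proves (iii). ∎

We now prove the lemma. For a neighbor $j\in V^o$ of the source $v$, let $D_{v,j}$ be the maximum of $c_u\Lambda_u/\Lambda_v$ over the nodes $u$ reached from $v$ through $j$. Ignore $j$ if all these $c_u$ vanish. Let $\tau$ be the delay of the edge $vj$, and condition on all other delays and all Gamma variables in (4). We claim that
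$$e^{\kappa\nu\tau}D_{v,j}\ \text{ is nonincreasing in }\tau. \tag{17}$$

If $j$ is a child of $v$, then $\tau$ multiplies the leaf weights below $j$ by $e^{-\kappa\tau}$. Each ratio $\Lambda_u/\Lambda_v$ is $\rho_j$ times factors $\rho_w$ at descendants of $j$. So (17) follows from Proposition 2(i) and (ii).

If $j=v^-$, then $\tau$ multiplies $Z$ and all leaf weights not below $v$ by $e^{-\kappa\tau}$. By homogeneity, this is the same as multiplying those below $v$ by $e^{\kappa\tau}$. Each ratio $\Lambda_u/\Lambda_v$ is the product of $1/\rho_v$, factors $1/\rho_w$ at ancestors of $v$, and factors $\rho_w$ at nodes that are neither ancestors nor descendants of $v$. So (17) follows from Proposition 2 applied at $v$.

By (17), the values of $\tau$ with $h\le D_{v,j}\le h'$ lie in an interval of length at most $\ln(h'/h)/(\kappa\nu)$. The density of $\tau$ is at most $1$. Since $D_v=\max_jD_{v,j}$, a union bound over at most $d$ neighbors finishes the proof. ∎

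### C. Proof of Lemma 4

Let $v\in V^o$ lie at the largest distance in the support of $P$. Let $u$ be an ancestor of $v$ at a smaller distance in the support.

First fix any positive leaf weights and let $Z\to\infty$. By homogeneity we may evaluate the scores at $(x/Z,1)$. The integrals in (3) then tend to finite positive limits, and $\Lambda_v$ has more factors $x_w/Z$ than $\Lambda_u$. Hence $\Lambda_v/\Lambda_u\to0$, and $v$ is not a maximizer for large $Z$.

Next put weight $1$ on one leaf below $v$ and weight $0$ on all other leaves. Nodes off the path from $o$ to this leaf have score $0$. The node $k$ steps below $o$ on the path has score
$$B_k(Z)=\int_0^\infty\!\!\int_0^\infty s^{2a}e^{-s}\,\frac{r^k}{k!}\,(s+r)^\beta e^{-(Z(s+r))^\mu}\,dr\,ds.$$
Let $k>i\ge0$ and $Z\downarrow0$. Since $\beta>-2$, monotone convergence gives $B_k(Z)\to\infty$. For fixed $r_0$, the part of $B_i(Z)$ with $r\le r_0$ stays bounded, and the rest is at most $k!\,r_0^{i-k}B_k(Z)$. As $r_0$ is arbitrary, $B_i(Z)/B_k(Z)\to0$.

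Nodes deeper than $v$ have prior $0$, so $v$ is the unique maximizer for some small $Z>0$. By continuity this persists in a neighborhood of the chosen point, which contains a set $O\times J$ of the required form. ∎

## VI. CONCLUSION

For one passive protector of known rate on a regular tree of degree at least three, we determined the limiting optimal detection probability under any finitely supported distance distribution. It is monotone in the rate, and the loss from a wrong distribution is bounded by a quadratic divergence.

Several questions remain. Our exact closed forms need equal rates and a regular assumed distribution; otherwise the value is given by the integral (5). We do not know whether the factor $1/\mu$ in (8) is necessary for slow protectors. Distributions fitted to the current snapshot, active protectors and graphs with cycles are not covered.

## REFERENCES

[1] D. Shah and T. Zaman. Rumors in a network: Who's the culprit? *IEEE Transactions on Information Theory*, 57(8):5163–5181, 2011.

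[2] D. Shah and T. Zaman. Finding rumor sources on random trees. *Operations Research*, 2016. arXiv:1110.6230.

[3] J. Choi, S. Moon, J. Shin and Y. Yi. Information source localization with protector diffusion in networks. *Journal of Communications and Networks*.

[4] W. Dong, W. Zhang and C. W. Tan. Rooting out the rumor culprit from suspects. In *Proc. IEEE ISIT*, 2013. arXiv:1301.6312.

[5] P.-D. Yu and C. W. Tan. Unraveling the viral spread of misinformation: Maximum-likelihood estimation and starlike tree approximation in Markovian spreading models. arXiv:2403.14890, 2024.

[6] L. Addario-Berry et al. Optimal root recovery for uniform attachment trees and $d$-regular growing trees. Preprint, 2024.

[7] D. Blackwell. Comparison of experiments. In *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[8] D. N. Shanbhag and M. Sreehari. On certain self-decomposable distributions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 38:217–222, 1977.

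[9] P. K. Goel and M. H. DeGroot. Comparison of experiments and information measures. *Annals of Statistics*, 7(5), 1979.

[10] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

[11] J. Jiao, L. Zhang and R. Nowak. Minimax-optimal bounds for detectors based on estimated prior probabilities. arXiv:1107.6027, 2011.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.
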